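# Labeling Problems of Arbitrary Order: Rings Decide Whether the Relaxation Is Exact on a Class

Claude

*Autonomous unpublished manuscript*

We consider classes of optimal labeling problems assembled from given functions by given connection rules, with arbitrary vertex qualities. The functions may have any number of arguments, any finite label sets, and the value −∞. We prove that the relaxation is exact on such a class if and only if it is exact on the members that form a single ring. For finitely many rational tables this condition is decidable, in polynomial time if −∞ does not occur. As a consequence, the min–max theorem for valuated matroid intersection extends to a class of multi-label *substitute* functions. Conversely, if two families of real-valued functions each distinguish all labels, exact duality between them forces all their members to be supermodular, or all to be substitute functions, in some order of the labels.

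**Key words:** labeling, relaxation, equivalent transformation, higher-order function, supermodularity, gross substitutes.

## Preface

Schlesinger, Antoniuk and Vodolazskii [1] treat acyclic and permuted supermodular problems by one method, the transformation of a problem into a trivial equivalent. Both classes allow arbitrary vertex qualities, which in applications carry the observed data. The first class restricts how functions are connected, and the second restricts the functions. We ask for a criterion that covers both kinds of restriction and functions of any order.

If functions from a given set may be applied to arbitrary objects, the relaxation is exact precisely when the set has symmetric fractional polymorphisms of all arities [3]; see also [4]. This criterion does not apply when connections are restricted, for instance when each object enters only two functions [5]. For pairwise problems with two labels, exactness for all vertex qualities means that no cycle is frustrated [6–8]. At higher order, the main exact case beyond acyclicity and supermodularity is weighted and valuated matroid intersection [9–11]. Danilov and Koshevoy [12] study duality for translation-invariant classes on the integer lattice, where potentials are linear in the labels. We know of no earlier criterion for arbitrary functions, labels and connection rules together.

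The paper has three parts. Sections 1–3 give an example, definitions and standard facts. Sections 4 and 5 prove the main result, Theorem 3, which reduces exactness of a class to exactness of its rings. Sections 6 and 7 derive the polynomial test, the intersection theorem, its converse and an algorithm. Those two sections use graphs on pairs of labels, a device from the theory of conservative problems [13, 14].

## 1. An example with rows and columns

Let $T$ be a rectangular field of pixels, at least $3\times3$, and let $K$ be an ordered set of at least two gray levels. Suppose that every row and every column is expected to contain a bright pixel. With a strictly increasing function $\psi$, one may look for an image $x$ that maximizes

$$\sum_{t\in T}q(t,x_t)+\sum_{\text{rows }S}\max_{t\in S}\psi(x_t)+\sum_{\text{columns }S}\max_{t\in S}\psi(x_t).\tag{1}$$

This problem has cycles. No renumbering of labels makes it supermodular, because three pixels of a row would have to order two given levels in pairwise opposite ways. If the same functions could be placed on arbitrary sets of pixels, they would express the NP-hard set cover problem.

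Nevertheless, (1) has a trivial equivalent for every $q$. As we shall see, the reason is that a closed chain of alternating rows and columns has even length.

## 2. Networks, kits and exactness

We write problems in Forney's normal form [15]. A *factor* is a function

$$f:\prod_pK_p\to\mathbb R\cup\{-\infty\}$$

of finitely many arguments $p$, called *ports*. Each port has a finite non-empty label set $K_p$. A *network* consists of finitely many factors and a set of disjoint pairs of ports, called *links*. Linked ports have the same label set and may belong to the same factor. A port need not be linked.

An object shared by several functions is represented by an equality factor, which is $0$ when all its ports have the same label and $-\infty$ otherwise. Thus networks include the problems of [1] and their higher-order versions [2].

*Vertex qualities* are real numbers $q(p,k)$. We write $q(x)=\sum_pq(p,x_p)$, summing over the ports on which $x$ is defined. A *strict labeling* gives labels to all ports, equal along every link. Its quality is the sum of the factors plus $q(x)$.

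A *relaxed labeling* gives each factor a probability distribution on its tuples of finite value, with equal marginals at linked ports. Its quality is the sum of the expectations of $f+q$ over the factors $f$. A maximum over the empty set is $-\infty$. A network is **exact** if its strict and relaxed optima coincide for every $q$.

A **kit** is a set of functions together with a symmetric relation of *compatibility* between their ports. Compatible ports have the same label set. A network *over* the kit consists of copies of its functions, with links only between compatible ports. The kit is exact if all networks over it are exact.

A **ring** consists of factors $f_1,\dots,f_L$, $L\ge1$, each with an entry port and a different exit port. The exit of $f_i$ is linked to the entry of $f_{i+1}$, cyclically, and there are no other links.

Every network defines its *own kit*. The functions are its factors, regarded as distinct, and two ports are compatible when they are linked. Rings over this kit correspond to closed walks in the network that never leave a factor by the port through which they entered.

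## 3. Equivalent transformations and merging

An equivalent transformation chooses a function $\varphi$ of the label, called a *potential*, for each link. It adds $\varphi$ to the vertex qualities at one end and subtracts it at the other. The *power* of a problem is $\sum_f\max(f+q)$. The problem is *trivial* if a strict labeling of finite quality attains the power.

We use linear programming duality in the following form [2]. If the relaxed optimum is finite, it equals the minimal power over all equivalent transformations. After a minimizing transformation, optimal relaxed labelings are concentrated on the maximizers of the functions $f+q$. Hence, on an exact network, every problem with a finite optimum has a trivial equivalent.

A *cell* of a factor $f\not\equiv-\infty$ is a set $\arg\max(f+q)$ for some $q$. We identify a tuple with the vector of indicators of its labels. The points of a cell on a face of its convex hull again form a cell: add to $q$ a small multiple of a linear function that defines the face.

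A *subnetwork* consists of some factors and some of the links between them. To *merge* it is to replace it by one factor on all its ports. The new factor equals the sum of the old ones when the chosen links are respected, and $-\infty$ otherwise. The chosen links disappear and all others remain.

The following facts are standard.

**Theorem 1.**

(a) In an exact network, every relaxed labeling has the same marginals as some mixture of strict labelings whose mean quality is at least as large.

(b) If that relaxed labeling is concentrated on given cells of the factors, the strict labelings can be taken within these cells.

(c) Merging preserves the strict optimum and does not increase the relaxed one. Merging an exact subnetwork preserves both.

(d) Acyclic networks are exact. So is a network that becomes acyclic when an exact subnetwork is merged.

**Proof.** (a) Let $G$ be the sum of the factors. Let the relaxed labeling have marginals $\alpha$ and quality $Q$ at $q=0$. By exactness, strict labelings of finite quality exist. If no suitable mixture of them exists, separation gives $q$ and $\lambda\ge0$ with

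$$\langle q,\alpha\rangle+\lambda Q>\max_x\,[q(x)+\lambda G(x)],$$

where $x$ ranges over these labelings. The inequality survives a small increase of $\lambda$. Dividing by $\lambda>0$ contradicts exactness.

(b) Take the vertex qualities that define the cells. The relaxed labeling attains the power, so every member of the mixture from (a) attains it too.

(c) A distribution for the merged factor induces a relaxed labeling of the subnetwork with the same marginals and quality. For an exact subnetwork, (a) gives the reverse passage without loss of quality.

(d) Given a relaxed labeling, draw a tuple for one factor of each component. Move outwards, drawing each further tuple conditionally on the label of the link just crossed. The result is a random strict labeling with the prescribed distribution at every factor. The second statement follows from (c). ∎

## 4. A factor with two links

The next theorem is the central step. It deduces exactness of a network with two cycles from exactness of four rings.

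**Theorem 2.** Let $u,u',v,v'$ be distinct ports of a factor $F$, with $K_u=K_{u'}$ and $K_v=K_{v'}$. Suppose that the following networks are exact:

- $N_1$: the factor $F(x)$ with the link $x_u=x_{u'}$;
- $N_2$: the factor $F(x)$ with the link $x_v=x_{v'}$;
- $N_3$: two copies $F(x),F(y)$ with the links $x_u=y_{u'}$ and $x_v=y_{v'}$;
- $N_4$: two copies $F(x),F(y)$ with the links $x_u=y_{u'}$ and $x_{v'}=y_v$.

Then $F$ with both links $x_u=x_{u'}$ and $x_v=x_{v'}$ is exact.

**Proof.** 1. For a vector $\alpha$ indexed by ports and labels, put

$$\delta(\alpha)=(\alpha_u-\alpha_{u'},\ \alpha_v-\alpha_{v'}).$$

Suppose the conclusion fails for some $q$. The relaxed optimum is then finite. A transformation of minimal power gives a cell $C$ such that $\delta$ vanishes at a point $z\in\operatorname{conv}C$ but at no point of $C$. Choose a cell with this property that is minimal under inclusion.

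By minimality, $\delta$ vanishes nowhere on the relative boundary of $\operatorname{conv}C$. In particular, $z$ is in the relative interior. If $\delta$ had a second zero in the affine hull of $C$, the line through the two zeros would meet that boundary. Therefore

$$\delta\ \text{ is injective on the affine hull of }C.\tag{2}$$

2. By Theorem 1(b) for $N_2$, the point $z$ is a mixture of tuples $x\in C$ with $x_v=x_{v'}$. None of them has $x_u=x_{u'}$. Since $z_u=z_{u'}$, the weighted arcs $x_u\to x_{u'}$ form a circulation. They therefore contain a simple cycle, of some length $n\ge2$. The mean of the corresponding $n$ tuples is a zero of $\delta$, so it equals $z$.

In the same way, $N_1$ gives $n'\ge2$ tuples with mean $z$ that satisfy $x_u=x_{u'}$ and form a simple cycle at $v,v'$. Thus $z_u$ is uniform on $n$ labels and $z_v$ is uniform on $n'$ labels. The first $n$ tuples must use all $n'$ labels of $z_v$, so $n'\le n$. By symmetry, $n=n'$.

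Number the labels along each cycle by $0,\dots,n-1$, with addition modulo $n$. Displaying only the ports $(u,u',v,v')$, the two families are

$$X_i=(i,\ i+1,\ a(i),\ a(i)),\qquad Y_j=(b(j),\ b(j),\ j,\ j+1).$$

The marginals are uniform, so $a$ and $b$ are permutations. We choose the origin of the numbering at $v,v'$ so that $b(n-1)=0$. Since $z$ is in the relative interior, all tuples of $C$ use only numbered labels at these four ports.

3. Take $x\in C$ with labels $(r,r',s,s')$. Define the cyclic intervals

$$I=\{r,r+1,\dots,r'-1\},\qquad J=\{s,s+1,\dots,s'-1\},$$

where $I$ is the whole circle if $r=r'$, and $J$ is the whole circle if $s=s'$. Then

$$x=z+\sum_{i\in I}(X_i-z)+\sum_{j\in J}(Y_j-z).$$

Indeed, both sides lie in the affine hull of $C$, and their images under $\delta$ agree by telescoping, so (2) applies. At the ports $u$ and $v$ this identity reads

$$\mathbf 1_{\{r\}}=\mathbf 1_I+\mathbf 1_{b(J)}-\kappa\mathbf 1,\qquad
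\mathbf 1_{\{s\}}=\mathbf 1_{a(I)}+\mathbf 1_J-\kappa\mathbf 1,\tag{3}$$

where $\kappa=(|I|+|J|-1)/n$. By (3), $\kappa$ is an integer. Since $0<\kappa<2$, it equals $1$.

Suppose that $r=0$ or $r'=0$. If $r=0$, then $0\in I$. If $r\ne0$ and $r'=0$, then $0\notin I$. In both cases the first equality in (3), evaluated at label $0$, gives $0\in b(J)$. Hence $n-1\in J$, which means that $s'\le s$ as integers. The second equality now gives

$$a(I)=\{s',s'+1,\dots,s\},$$

an ordinary interval of integers. The set $I$ contains $r$ and $r'-1$. Consequently, for every $x\in C$,

$$x_u=0\ \Rightarrow\ x_{v'}\le a(0)\le x_v,\qquad
x_{u'}=0\ \Rightarrow\ x_{v'}\le a(n-1)\le x_v.\tag{4}$$

4. Give both copies of $F$ a distribution on $C$ with marginals $z$. This is a relaxed labeling of $N_3$ and of $N_4$, in which label $0$ has positive weight at $u$.

Theorem 1(b) for $N_3$ gives $x,y\in C$ with $x_u=y_{u'}=0$ and $x_v=y_{v'}$. By (4),

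$$a(0)\le x_v=y_{v'}\le a(n-1).$$

For $N_4$ it gives $x,y\in C$ with $x_u=y_{u'}=0$ and $x_{v'}=y_v$. By (4),

$$a(0)\ge x_{v'}=y_v\ge a(n-1).$$

Thus $a(0)=a(n-1)$, which is impossible for a permutation of $n\ge2$ elements. ∎

## 5. The ring criterion

Choose a cell in every factor of a ring. Its projection on the entry and exit ports is a binary relation $R_i$. We call the composition of $R_1,\dots,R_L$ a *return relation* and view it as a directed graph on the labels of the first entry port.

**Theorem 3.** For any kit, the following are equivalent:

(i) every network over the kit is exact;

(ii) every ring over the kit is exact;

(iii) every return relation that contains a directed cycle contains a loop.

For a finite kit with values in $\mathbb Q\cup\{-\infty\}$, these conditions are decidable.

**Proof.** 1. Clearly (i) implies (ii). Assume (ii), and let a return relation contain a cycle. Follow this cycle around the ring and average the tuples used at each factor. This gives a relaxed labeling concentrated on the chosen cells. Theorem 1(b) gives a strict labeling in the cells, that is, a loop.

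Assume (iii), and take a problem on a ring with a finite relaxed optimum. Transform it to minimal power. An optimal relaxed labeling lies in the cells of maximizers. Because marginals agree along links, its support can be followed around the ring indefinitely. So the return relation has a cycle, and hence a loop. The loop is a strict labeling that attains the power. Thus (ii) and (iii) are equivalent.

It remains to derive (i) from (ii). Call a kit *good* if its rings are exact. We show that two enlargements preserve goodness. In both, ports of the new function inherit compatibility from the ports they copy, unless stated otherwise.

2. *Add the function obtained by merging two unlinked copies of functions of the kit.* In a ring over the enlarged kit, separate every copy of the new function into its two parts. By Theorem 1(c,d), neither optimum changes. The resulting network is either acyclic or an old ring together with isolated factors. In both cases it is exact.

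3. *Add the function $F^\circ$ obtained by merging a function $F$ of the kit with a link between two distinct compatible ports $v,v'$ of $F$.* In $F^\circ$, the ports $v,v'$ are compatible with nothing.

We use induction on the number of copies of $F^\circ$ in a ring $N$. If there are none, $N$ is exact. Otherwise choose one copy and replace it by $F$. Remove the link between its entry port $u$ and the preceding exit port $u'$. What remains is a path that starts with $F$. Merge this path into one factor $H$.

We check the hypotheses of Theorem 2 for $H$ and $u,u',v,v'$. By Theorem 1(c), it is enough to check them with the path unmerged.

- $N_1$ is a ring with one copy of $F^\circ$ fewer than $N$.
- $N_2$ is the one-factor ring on $F$ with the link $vv'$, with the rest of the path hanging from it.
- $N_3$ consists of a ring and a hanging path. The ring passes through both copies of the chosen factor $F$ and through the rest of the second path. The rest of the first path hangs from it. This ring has one copy of $F^\circ$ fewer than $N$.
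- $N_4$ has the same form as $N_3$, with $v$ and $v'$ exchanged.

Here the rest of a path may be empty. All links in these rings join compatible ports. The four networks are therefore exact, by induction and Theorem 1(d).

By Theorem 2, $H$ with the links $uu'$ and $vv'$ is exact. Unmerging the path changes neither optimum, since a path is exact. Merging $F$ with the link $vv'$ then gives $N$, and merging preserves exactness by Theorem 1(c). This completes the induction.

4. Take any network over a good kit. Merge all its factors without merging any links. The optima are unchanged. By step 2, the resulting single factor belongs to a good kit.

This factor and any one of its links form a ring, which is exact. Merge that ring. The optima are again unchanged, and by step 3 the new factor belongs to a good kit. Repeating this, we reach a single factor without links, whose two optima coincide. This proves (i).

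5. A finite rational kit has finitely many cells, and they can be listed by linear programming. There are finitely many triples consisting of an entry port, an exit port and a relation between their labels. Start with the projections of cells and close under composition at compatible ports. This yields all return relations, so (iii) can be checked. ∎

In particular, a single network is exact if its own kit satisfies (iii). An acyclic network meets this condition because its own kit has no rings.

The transformations can also be taken integral.

**Theorem 4.** Consider a problem with a finite optimum on a network over an exact kit. If all vertex qualities and all finite values of the factors are integers, then integer potentials transform it into a trivial problem.

**Proof.** Let $M$ be the optimum. We show by induction on the number of links that integer potentials give power $M$. Without links this is clear.

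Remove a link $pp'$, and let $h(a,b)$ be the best quality in the remaining network with $x_p=a$ and $x_{p'}=b$. No cycle of $h$ has mean greater than $M$. Otherwise, averaging the corresponding labelings would give a relaxed labeling of the original network with quality greater than $M$.

Let $\varphi(b)$ be the largest weight of a walk ending at $b$, possibly empty, for the arc weights $h-M$. These numbers are integers, and

$$h(a,b)+\varphi(a)-\varphi(b)\le M.$$

Add $\varphi$ at $p$ and subtract it at $p'$. The network without the link now has optimum $M$, and the induction hypothesis applies. ∎

## 6. Functions with finite values

A *projection* of $f$ on two ports $p,p'$ is a table

$$h(a,a')=\max\{f(x)+q(x): x_p=a,\ x_{p'}=a'\}$$

for some $q$. In this section $f$ is real-valued. Fixing the labels at all other ports then gives a projection, up to an additive constant, because sufficiently large vertex qualities enforce those labels.

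We say that $f$ *carries* the ordered pair $(a,b)$ at $p$ to $(a',b')$ at $p'$ if some projection satisfies

$$h(a,a')+h(b,b')>h(a,b')+h(b,a').\tag{5}$$

This forces $a\ne b$ and $a'\ne b'$. For such labels, it is equivalent to the existence of a cell whose projection is exactly $\{(a,a'),(b,b')\}$. Indeed, vertex qualities at $p,p'$ can make the two entries on the left of (5) equal, and all other entries smaller.

A ring is *frustrated* if its factors successively carry some pair $(a,b)$ around the ring to $(b,a)$.

**Theorem 5.** A kit of real-valued functions is exact if and only if it has no frustrated ring. For a finite kit given by rational tables, this can be tested in time polynomial in the input size.

**Proof.** A frustrated ring has the return relation $\{(a,b),(b,a)\}$, which violates (iii).

Conversely, suppose the kit is not exact. By Theorem 3, some ring has a gap between its optima for some $q$. Remove one link, and let $h(a,b)$ be the best quality of the resulting path with end labels $a,b$. After the path is merged, an optimal relaxed labeling gives a circulation on the end labels. Hence some simple cycle of $h$ has mean greater than every diagonal entry.

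Choose a shortest simple cycle whose weight exceeds the sum of the diagonal entries at its labels. Number its labels $0,\dots,n-1$ cyclically, so that $n\ge2$, and restrict $h$ to them. Positive scaling and adding constants to rows and columns affect neither this choice nor inequalities of the form (5). So we may assume

$$h(a,a+1)=0,\qquad h(a,a)=-1.$$

If $b\notin\{a,a+1\}$, the cycle $b,b+1,\dots,a$ has length between $2$ and $n-1$. Minimality then gives $h(a,b)\le-2$. Thus $h$ satisfies (5) for the passages

$$(a,b)\to(a+1,b+1)\quad(b\ne a),\qquad (a,b)\to(a,b+1)\quad(b\ne a,\ a-1).$$

They give the sequence

$$(0,1)\to(0,2)\to\dots\to(0,n-1)\to(1,0).$$

For one passage, take two best labelings of the path that attain the left side of (5). At each factor, their entry and exit labels satisfy (5) for the projection of that factor. Otherwise the labelings could be crossed there without loss of total quality, contradicting (5) for $h$. So the ring made of $n-1$ copies of the path is frustrated.

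For the test, consider two tuples $x,y$ of a function that differ at both $p$ and $p'$. One linear program decides whether some cell contains them and projects only onto their two pairs of labels. This finds all carrying relations. Frustration is then a reachability question in a directed graph whose vertices are ports with ordered pairs of labels. ∎

For a single real-valued network, the criterion describes exactness of its covers, which are a standard tool in the analysis of message passing [16]. A *cover* is a network over its own kit in which every copy of a linked port is linked.

**Theorem 6.** All covers of a real-valued network are exact if and only if its own kit has no frustrated ring.

**Proof.** Sufficiency follows from Theorem 5. Suppose there is a frustrated ring with $L$ factors. Add copies until every original factor has $2L$ of them. For each original link, first match the unlinked copies of its ports on the ring to copies outside the ring. Then match the remaining copies arbitrarily. This gives a cover with no additional links between ring factors.

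The ring has a relaxed labeling on cells that contain no strict labeling of the ring. Extend its marginals to all other ports, equally along links. For each factor outside the ring, choose a distribution with these marginals and the greatest expected value. It exists because all values are finite, and by duality it is concentrated on a cell. If the cover were exact, Theorem 1(b) would give a strict labeling within all these cells, a contradiction. ∎

## 7. Supermodular and substitute functions

Let the label sets be linearly ordered. We call $f$, with $-\infty$ again allowed, a **substitute function** if all its projections are submodular:

$$h(a,a')+h(b,b')\le h(a,b')+h(b,a')\qquad(a<b,\ a'<b').\tag{6}$$

For two labels this is the gross substitutes property, or $M^\natural$-concavity [11, 17, 18], which includes valuated matroids. Here are some examples with more labels.

- Every submodular table of two arguments is a substitute function.
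- So is $\max_t\psi_t(x_t)$ for nondecreasing $\psi_t$. Up to vertex terms, its projections are nondecreasing functions of $\max(\psi_p(a),\psi_{p'}(a'))$, and these satisfy (6).
- So is a sum of substitute functions on disjoint sets of ports.

For three or more labels, the class differs from the $M^\natural$-concave functions on the integer lattice, which underlie the strong substitutes of [19]. On the labels $\{0,1,2\}$, the function $-xy$ satisfies (6) but is not $M^\natural$-concave. The constraint $x+y+z=2$ is $M^\natural$-concave, but violates (6) when $z=1$ is penalized.

**Theorem 7.** Suppose the label sets of a network can be ordered, equally at linked ports, so that one of the following holds:

(a) all factors are supermodular;

(b) all factors are substitute functions, and the graph of factors and links is bipartite.

Then the network is exact. In particular, let $f,f'$ be substitute functions on $\prod_tK_t$, for the same orders, with a common tuple of finite value. Then

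$$\max_x[f(x)+f'(x)]=\min_\varphi\Big\{\max_x\Big[f(x)+\sum_t\varphi_t(x_t)\Big]+\max_x\Big[f'(x)-\sum_t\varphi_t(x_t)\Big]\Big\}.\tag{7}$$

If their finite values are integers, the minimum is attained at integer potentials.

**Proof.** We check (iii) for the network's own kit. Follow a cycle of a return relation, and let $S_i$ be the set of labels visited at the entry of the $i$-th factor. Then $R_i\cap(S_i\times S_{i+1})$ projects onto both $S_i$ and $S_{i+1}$.

In case (a), cells are closed under coordinatewise maximum. So $(\max S_i,\max S_{i+1})\in R_i$ for all $i$, which gives a loop.

In case (b), $R_i$ is the set of maximizers of a projection. By (6), if it contains $(a,a')$ and $(b,b')$ with $a<b$ and $a'<b'$, it also contains $(a,b')$ and $(b,a')$. Hence it contains both

$$(\max S_i,\ \min S_{i+1})\quad\text{and}\quad(\min S_i,\ \max S_{i+1}).$$

The ring has even length, so alternating maxima and minima gives a loop.

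Theorem 3 now gives exactness. Duality gives (7), and Theorem 4 gives integrality. ∎

Part (a) is known [3] and contains the permuted supermodular problems of [1]. For two labels, (7) is the weight-splitting theorem of Frank and Murota [9–11]. Part (b) extends it to all finite ordered label sets and covers example (1).

There is also a converse. A family of real-valued functions on powers of $K$ *distinguishes all labels* if, for any $a\ne b$, there are a function $f$ in the family and one of its ports for which $f(a,\cdot)-f(b,\cdot)$ is not constant.

**Theorem 8.** Let $\Gamma_0,\Gamma_1$ be families of real-valued functions on powers of a finite set $K$, $|K|\ge2$, each distinguishing all labels. Form a kit from their disjoint union, making two ports compatible exactly when they belong to different families. This kit is exact if and only if $K$ has a linear order in which all its functions are supermodular, or one in which all are substitute functions.

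**Proof.** Sufficiency is Theorem 7. Suppose the kit is exact.

1. For an ordered pair $\pi$ of distinct labels, let $\bar\pi$ be the reversed pair. Draw an arc $(\pi,i)\to(\rho,1-i)$ when some function of $\Gamma_i$ carries $\pi$ to $\rho$. Carrying is symmetric, by exchange of the ports, and is preserved when both pairs are reversed. By Theorem 5, no walk leads from $(\pi,i)$ to $(\bar\pi,i)$.

2. Up to reversal of the final pair, every vertex is reachable from every other. To see this, let $\pi=(a,b)$. Since $\Gamma_i$ distinguishes $a$ and $b$, fixing all but two ports of one of its functions gives a table $g$ for which $c\mapsto g(a,c)-g(b,c)$ is not constant. Any pair $\rho$ gives a second nonconstant function on $K$ in the same way, using $\Gamma_{1-i}$.

Two nonconstant functions separate a common pair of labels. Indeed, take $c,d$ separated by the first. If the second agrees on them, take $e$ where it has another value. Then $\{c,e\}$ or $\{d,e\}$ is separated by both.

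This pair gives a two-step walk from $(\pi,i)$ to $(\rho,i)$ or $(\bar\rho,i)$. Taking one arc first, we also reach the vertices with index $1-i$.

3. Fix $(\pi_0,0)$, and let $O_i$ consist of the pairs $\pi$ for which $(\pi,i)$ is reachable from it. Then $O_i$ contains at least one of $\pi,\bar\pi$. It cannot contain both, since step 2 and reversal would then make $(\bar\pi_0,0)$ reachable. Thus $O_0$ and $O_1$ are tournaments on $K$.

If a function of either family carries $\pi$ to $\rho$, symmetry and reversal give

$$\pi\in O_0\iff\rho\in O_1,\qquad \pi\in O_1\iff\rho\in O_0.$$

So the tournaments agree on $\pi$ exactly when they agree on $\rho$. By step 2 they are equal or opposite. Accordingly, either every carrying relation preserves the orientation $O_0$, or every one reverses it.

4. The tournament $O_0$ is transitive. Suppose it contains $(a,b),(b,c),(c,a)$. Take any two-port restriction $g$ of a function of the kit and any $(d,e)\in O_0$. The difference

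$$g(a,d)+g(b,e)-g(a,e)-g(b,d)$$

and its two cyclic shifts in $a,b,c$ are all nonnegative or all nonpositive, by step 3. Their sum is zero, so they vanish. Then no function distinguishes $a$ and $b$, a contradiction.

Order $K$ by $O_0$. In the preserving case all two-port restrictions are supermodular, which for real-valued functions on a product of chains implies supermodularity. In the reversing case all projections satisfy (6). ∎

For two labels, a family fails to distinguish them only when all its functions are sums of vertex qualities, and the kit is then exact. So in this case Theorem 8 completes the classification of real-valued pairs of families.

The algorithm of [1] solves permuted supermodular problems without finding the orders. The same is possible for substitute functions, even when their tables are too large to list.

**Theorem 9.** Let $f,f':\prod_{t\in T}K_t\to\{-M,\dots,M\}$ be substitute functions for common orders that are not given. From $M$ and oracles for their values, a maximizer of $f+f'$ can be found in time polynomial in $\sum_t|K_t|$ and $\log(M+2)$.

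**Proof.** We first maximize $f+q$. Start with all labels fixed and release the objects one at a time, maintaining a best tuple $x$. Suppose $t$ is being released and $b\ne x_t$. Among the best admissible tuples with label $b$ at $t$, let $y$ differ from $x$ at the fewest objects. We claim that it differs at no more than two.

Penalize, at each object $s$, all labels other than $x_s$ and $y_s$. Adjust the quality of $b$ at $t$ so that $x$ and $y$ tie. The resulting cell contains both. By the choice of $y$, it is the only member with label $b$ at $t$. The convex hull of the cell is therefore a pyramid with apex $y$, and $x$ is a vertex of its base. So $\{x,y\}$ is an edge, and hence a cell.

If $x$ and $y$ differed at three objects, two of the labels would move in the same direction. The projection on those two objects would violate (6). This proves the claim. Each release thus requires only a search over changes at $t$ and at most one previously released object. This search does not use the orders, and it applies equally to $f'$.

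The right side of (7) is the linear program of minimizing $\lambda+\lambda'$ subject to

$$\lambda\ge f(x)+\sum_t\varphi_t(x_t),\qquad \lambda'\ge f'(x)-\sum_t\varphi_t(x_t)\qquad\text{for all }x.$$

Each inequality has polynomial encoding length, and we have just given a polynomial separation procedure. By the equivalence of separation and optimization [20], the optimum can be computed in polynomial time. Fixing a label preserves the substitute property. We can therefore fix labels one by one, keeping the optimum unchanged, until a maximizer is obtained. ∎

## 8. Concluding remarks: what do rings leave open?

For classes described by kits and allowing arbitrary vertex qualities, every failure of exactness shows itself on a ring. Acyclicity, supermodularity and matroid intersection are three ways of meeting one condition on return relations.

For a single network this condition is sufficient. We have proved it necessary only for real-valued networks considered together with all their covers, so individual exact networks of higher order are not characterized here. We also do not know the complexity of testing a kit with the value $-\infty$ when the number of labels is part of the input. Finally, Theorem 9 uses the ellipsoid method. An augmenting-path algorithm for (7), like those for matroid intersection, would be more useful in practice.
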